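# The Worst-Case Cost of Estimating Amari α-Divergence with Gaussian Random Fourier Features under a Source Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features (RFF) are meant to make variational divergence estimation scalable, but how many feature evaluations does a given accuracy require? We answer this for every Amari $\alpha$-divergence when the density ratio $\rho$ is bounded above and below and $\rho-1$ satisfies a source condition of known exponent $r\in(0,1]$. For the Gaussian kernel, in the worst case over the dimension and the distributions, accuracy $\varepsilon$ takes
$$\varepsilon^{-\max\{1/r,\ 1+3/(4r),\ 2\}+o(1)}$$
evaluations. The lower bounds allow unlimited data and fully adaptive use of randomly drawn frequencies. They do not cover learned frequencies or exact kernel evaluations. The upper bound holds for every normalized shift-invariant kernel and also counts the remaining arithmetic. For $r>1/4$, our estimator is root-$n$ consistent at cost $\widetilde O(n+n^{1/2+3/(8r)})$. Linear cost suffices for this rate when $r>3/4$, and is impossible in our model when $r<3/4$.

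## 1. Introduction

Variational estimators recover a divergence by fitting a critic and evaluating an objective at it (Nguyen et al., 2010). A critic in a reproducing kernel Hilbert space (RKHS) comes with statistical guarantees, but its Gram matrix has $n^2$ entries. Wang, Zhang and Wang (2026) propose to keep the guarantees and remove this cost for the Amari $\alpha$-divergence by using an RFF critic.

Their objective takes linear time for a fixed number of features. However, their schedule for accuracy $n^{-1/2}$ requires more than $n$ features, so one pass over the data again costs at least $n^2$. The sharper regression analysis of Rudi and Rosasco (2017) still evaluates about $\sqrt n$ features at each observation, even for a target in the RKHS. This leaves the motivating question open: when can random features give root-$n$ divergence estimates in linear time, and what is the cost when they cannot?

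We determine the cost exponent over the whole range of source exponents $0<r\le1$, for density ratios bounded above and below. For the Gaussian kernel and unrestricted dimension there are three regimes.

| Source exponent | Evaluations for accuracy $\varepsilon$ | Obstruction |
|---|---|---|
| $0<r\le1/4$ | $\varepsilon^{-1/r+o(1)}$ | unknown feature covariance |
| $1/4<r\le3/4$ | $\widetilde\Theta(\varepsilon^{-1-3/(4r)})$ | unknown feature mean |
| $3/4<r\le1$ | $\Theta(\varepsilon^{-2})$ | sampling noise |

The estimator never fits one accurate critic. It fits several noisy critics, each evaluating a small random subset of the features at each observation. Their noise is large in norm but small in every fixed direction, and a suitable combination of the critics cancels it.

**Contributions.** (i) We construct an estimator attaining the three costs, with constants independent of the kernel and the dimension. For $r>1/4$ it can be tuned to have the same normal limit as an oracle that knows the optimal critic. (ii) We prove the middle lower bound for the Gaussian kernel itself, using distributions on spheres. (iii) For $r\le1/4$ we prove a different lower bound, by hiding a sign along a chain of random matrices and showing that adaptive queries cannot recover it. Appendix A discusses earlier work and the sources of our tools.

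## 2. Background

### 2.1. Amari α-Divergence

Let $P,Q$ be distributions on $\mathbb R^d$, and put $\rho=dP/dQ$ and $h=\rho-1$. For $\alpha\in\mathbb R$,
$$D_\alpha=\mathbb E_Q\,\phi(\rho),\qquad \phi(t)=\frac{t^\alpha-1-\alpha(t-1)}{\alpha(\alpha-1)},$$
where $\alpha=0,1$ are defined by continuity and give the two Kullback–Leibler divergences. Thus $\phi(1)=\phi'(1)=0$ and $\phi''(t)=t^{\alpha-2}$. The functions $F_1(u)=\phi'(1+u)$ and $F_2(u)=\phi(1+u)-(1+u)\phi'(1+u)$ satisfy
$$\rho F_1(h)+F_2(h)=\phi(\rho),\qquad \rho F_1'(h)+F_2'(h)=0.\tag{1}$$
For $\alpha>1$, the objective $\mathbb E_PF_1(f)+\mathbb E_QF_2(f)$ is, up to affine changes, the power objective of Wang et al. with exponents $(a,b)=(\alpha-1,\alpha)$.

### 2.2. RFF and Kernel Methods

Let $k(x,y)=\mathbb E\cos(\omega^\top(x-y))$ for a random frequency $\omega$. The Gaussian kernel $e^{-|x-y|^2/2}$ corresponds to $\omega\sim N(0,I_d)$. Independent frequencies and uniform phases give the features
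$$\psi_j(x)=\sqrt{2/D}\,\cos(\omega_j^\top x+b_j),\qquad j\le D,$$
and the critics $f_w=w^\top\psi$ (Rahimi and Recht, 2007). Let $T$ be the integral operator of $k$ on $L^2(Q)$, whose norm we write $\|\cdot\|_Q$.

**Assumption 2.1** (Source condition). For known constants $\bar\rho\ge2$, $R>0$ and $r\in(0,1]$, we have $1/\bar\rho\le\rho\le\bar\rho$ and $h=T^rg$ with $\|g\|_Q\le R$.

This is the operator form of the source condition, for which Wang et al. use a Fourier-domain version with $r<1/2$. At $r=1/2$ it places $h$ in an RKHS ball. Nothing further is assumed about $Q$. Constants may depend on $\alpha,\bar\rho,R,r$ and fixed auxiliary parameters, but never on $d,k,P,Q$.

**Definition 2.2** (Cost model). An algorithm with budget $M$ sees $M$ independent frequencies $\omega_j$. It makes at most $M$ adaptive queries. Each query names an index $j$ and a point $x$ from two unlimited independent samples of $P$ and $Q$, and returns $\omega_j^\top x$ exactly. The algorithm has no other access to the samples, and all other computation is free.

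For the Gaussian kernel, $M^\star(\varepsilon)$ is the least budget for which, in every dimension, some algorithm achieves $|\widehat D-D_\alpha|\le\varepsilon$ with probability at least $3/4$ on every pair satisfying Assumption 2.1.

A query determines the feature for every phase. The model permits reweighting and leverage-score selection among the drawn frequencies. Since only the direction of $\omega_j$ matters, the lower bounds also apply to any rotation-invariant sampling law, including the band-limited Gaussian law of Wang et al.

## 3. Method

Given $\varepsilon$, set
$$\lambda=\varepsilon^{1/(2r)},\quad D=\lceil\lambda^{-1}+\varepsilon^{-1}\rceil,\quad m=\lceil\lambda^{-1}\log^2(1/\lambda)\rceil,\quad t_*=\lceil10\log(1/\lambda)\rceil .$$
The remaining parameters are a batch size $N$, a number $s$ of sampled features, a number $J$ of critics and an evaluation sample size $n'$.

**Sparse evaluations.** We use two unbiased estimates, each costing $s$ evaluations:
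$$\widetilde\psi(x)=\frac Ds\sum_{l=1}^s\psi_{j_l}(x)\mathbf e_{j_l},\qquad \widetilde f_w(x)=\frac{|w|_1}s\sum_{l=1}^s\operatorname{sign}(w_{j'_l})\psi_{j'_l}(x).$$
The $j_l$ are uniform on $[D]$, and $\Pr(j_l'=j)=|w_j|/|w|_1$. All indices are drawn afresh at each use, and $\widetilde f_0=0$.

**Fitting the critics.** From $m$ points of $Q$, form the empirical second moment $\widehat\Sigma$ of $\psi$, stored in factored form. Start at $z_0=0$. For $t<t_*$, draw fresh batches $X_i\sim P$ and $Y_i\sim Q$, and compute
$$\begin{gathered}w_t=\widehat\Sigma z_t,\qquad \widehat g_t=\frac1N\sum_{i=1}^N\Big[\widetilde\psi(X_i)-\big(1+\widetilde f_{w_t}(Y_i)\big)\widetilde\psi(Y_i)\Big],\\ z_{t+1}=z_t+(\widehat\Sigma+\lambda)^{-2}(\widehat g_t-\lambda^2z_t).\end{gathered}\tag{2}$$
An error of norm at most $\varepsilon$ is allowed in $z_{t+1}$. Run (2) independently $J$ times with the same $\psi$ and $\widehat\Sigma$, and let $\mathbf f=(f_1,\dots,f_J)$ be the final critics.

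**Combining the critics.** Modify $F_1,F_2$ outside a neighborhood of $[1/\bar\rho-1,\bar\rho-1]$ so that they are smooth on $\mathbb R$. For $z\in\mathbb R^J$, define
$$\mathcal T_uF(z)=\sum_{S\subseteq[J]}\frac{(J-|S|)!}{J!}F^{(|S|)}(u)\prod_{l\in S}(z_l-u),\qquad G_i(z)=\chi(z)\,\mathcal T_{z_1}F_i(z).$$
Here $\chi$ is smooth, compactly supported and equal to one on $[-\bar\rho,\bar\rho]^J$.

**Unbiased evaluation.** A *read* at $x$ is the vector of sparse evaluations of the $J$ critics. Draw $\ell\ge1$ with probability $p_\ell\propto2^{-3\ell/2}$. Let $Z$ be one read, and let $Z',Z''$ be independent averages of $2^{\ell-1}$ reads. Put
$$\widetilde G_i(x)=G_i(Z)+p_\ell^{-1}\Big[G_i\big(\tfrac{Z'+Z''}2\big)-\tfrac12G_i(Z')-\tfrac12G_i(Z'')\Big].$$
On fresh data, the estimator is
$$\widehat D=\frac1{n'}\sum_{i=1}^{n'}\big[\widetilde G_1(X_i)+\widetilde G_2(Y_i)\big].\tag{3}$$

## 4. Theoretical Analysis

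**Theorem 4.1** (Cost exponent). *For the Gaussian kernel, every $\alpha\in\mathbb R$ and every choice of constants in Assumption 2.1,*
$$\lim_{\varepsilon\to0}\frac{\log M^\star(\varepsilon)}{\log(1/\varepsilon)}=\max\Big\{\frac1r,\ 1+\frac3{4r},\ 2\Big\}.$$

We state the ingredients here and assemble them in Section 5.

### 4.1. Error Decomposition of a Sparse Critic

Put $v=1/(\lambda^2Ns)$ and $\beta_0=s^{-1}(1+(\varepsilon+v)/\lambda)$. Fix $\delta\in(0,1/2)$, and take $J=\lceil4/\delta\rceil$ and $p=2J$. As $\varepsilon\to0$, we require
$$\varepsilon/\lambda\le s\le2/\lambda,\qquad D\le N^{1-\delta},\qquad v=O\big(\min\{\lambda^\delta,\varepsilon/\sqrt\lambda\}\big),\qquad v=o(\lambda s).\tag{4}$$
In particular $\beta_0=O(1)$. We write $\|V\|_p=(\mathbb E|V|^p)^{1/p}$ for a random vector $V$.

**Proposition 4.2** (Critic decomposition). *Suppose Assumption 2.1 and (4) hold, and fix $\pi>0$. For small $\varepsilon$, with probability at least $1-\pi$ over $\psi$ and $\widehat\Sigma$, the output $w$ of one run satisfies $f_w=h+\xi+\zeta$, where, conditionally on $\psi$ and $\widehat\Sigma$,*
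$$\mathbb E\|\zeta\|_Q^2\le C\varepsilon,\qquad\sup_x\|\xi(x)\|_p^2\le Cv,\qquad\|w\|_p^2\le Cs\beta_0,$$
$$\mathbb E\langle a,\xi\rangle_Q^2\le C\lambda v\|a\|_Q^2\quad\text{for every }a\in L^2(Q).$$

### 4.2. Estimation Error and Cost

Plugging in one critic would give an error bound of $v+\varepsilon$. The last bound in Proposition 4.2 lets us replace $v$ by $\sqrt\lambda\,v$.

**Theorem 4.3** (Upper bound). *For any kernel in Section 2.2, under Assumption 2.1 and (4),*
$$\widehat D=\frac1{n'}\sum_{i=1}^{n'}\big[F_1(h(X_i))+F_2(h(Y_i))\big]+O_{\Pr}\Big(\varepsilon+\sqrt{(\varepsilon+v+\beta_0)/n'}\Big),$$
*uniformly in $d,k,P,Q$. The expected cost is $O(t_*Ns+n's)+\widetilde O(D/\lambda)$. This counts one unit per frequency draw, feature evaluation or other arithmetic operation.*

The summands are bounded and have mean $D_\alpha$ by (1). Both results are proved in Appendix B.

### 4.3. Lower Bounds

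**Theorem 4.4** (Mean barrier). *If $1/4\le r\le1$, then $M^\star(\varepsilon)\ge c\,\varepsilon^{-1-3/(4r)}/\log^7(1/\varepsilon)$ for small $\varepsilon$.*

In the hard instance, $Q$ is known and $P$ is close to a shift of $Q$ within one of two subspaces of dimension $K\asymp1/\lambda$. The subspace determines the divergence. Resolving the shift along one frequency takes about $K/\varepsilon$ queries, and identifying the subspace requires about $\sqrt K$ resolved frequencies. The proof is in Appendix C.

**Theorem 4.5** (Covariance barrier). *If $0<r\le1/4$, then for every $\delta'>0$ we have $M^\star(\varepsilon)\ge\varepsilon^{-1/r+\delta'}$ for small $\varepsilon$.*

Here the shift is known and the covariance of $Q$ is not. The divergence depends on a sign that can be read only through a product of random $K\times K$ matrices. Appendix D shows that this takes nearly $K^2$ queries.

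## 5. Parameter Schedules and the Threshold for Linear Time

**Corollary 5.1** (Root-$n$ estimation). *Suppose Assumption 2.1 holds with $r>1/4$, for any kernel in Section 2.2. Given $n$ points from each distribution and an integer $1\le s_0\le\log n$, the estimator attains error $O_{\Pr}(n^{-1/2})$ at expected cost*
$$O(ns_0)+\widetilde O\big(n^{1/2+3/(8r)}\big).$$
*In particular, the cost is $O(n)$ when $r>3/4$ and $s_0=1$. If $s_0\to\infty$ and $P,Q$ are fixed, then*
$$\sqrt n\,(\widehat D-D_\alpha)\Rightarrow N\big(0,\operatorname{Var}_PF_1(h)+\operatorname{Var}_QF_2(h)\big).$$

*Proof.* Take
$$\varepsilon=\frac1{\sqrt n\log n},\qquad N=\Big\lceil\frac n{\log^2n}\Big\rceil,\qquad s=s_0+\big\lceil\lambda^{-3/2}n^{-1/2}\log^3n\big\rceil .$$
Then $v\le\varepsilon/\sqrt\lambda=\lambda^{2r-1/2}$, $v/(\lambda s)\le\log^{-4}n$ and $\varepsilon/(\lambda s)\le\sqrt\lambda$. Since $r>1/4$, we also have $\lambda s\to0$ and $D\le N^{1-\delta}$ for a small fixed $\delta$. Thus (4) holds and $\beta_0\le1/s_0+o(1)$.

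Training uses $m+Jt_*N=o(n)$ points, which leaves $n'=n-o(n)$. Finally, $D/\lambda=O(\lambda^{-3/2}/\varepsilon)$ because $\varepsilon\le\sqrt\lambda$. Apply Theorem 4.3. ∎

*Proof of Theorem 4.1.* For $r>1/4$, the upper bound follows from Corollary 5.1. For $r\le1/4$, take
$$N=\lceil\lambda^{-1-2\delta}\rceil,\qquad s=\lceil1/\lambda\rceil,\qquad n'=\lceil\varepsilon^{-2}\rceil=O(1/\lambda).$$
Now $v\le\lambda^{2\delta}$ and $D\le3/\lambda$, so (4) holds. The error is $O_{\Pr}(\varepsilon)$ and the cost is $\widetilde O(\varepsilon^{-(1+\delta)/r})$, with $\delta$ arbitrarily small. In both cases, rescale $\varepsilon$ by a constant and stop at ten times the expected cost to obtain a fixed budget with success probability $3/4$.

Given Theorems 4.4 and 4.5, it remains to show $M^\star(\varepsilon)\ge c\varepsilon^{-2}$. Let $Q$ be uniform on two points at distance one, and let $h=\pm t$ on these points. This is an eigenfunction of $T$ with positive eigenvalue, so small $t$ is admissible. By strict convexity, $D_\alpha$ has positive derivative in $t$ at a fixed small $t_0>0$. Accuracy $\varepsilon$ therefore distinguishes $t_0$ from $t_0+C\varepsilon$. The Kullback–Leibler divergence between these alternatives is $O(\varepsilon^2)$ per sample point, so Pinsker's inequality gives the claim. ∎

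## 6. Conclusion

Under Assumption 2.1, Gaussian random features give dimension-free root-$n$ estimates at linear cost when $r>3/4$, and cannot when $r<3/4$. The optimal cost rises through $n^{5/4}$ at $r=1/2$ to $n^2$ at $r=1/4$, up to subpolynomial factors.

The hard instances have dimension polynomial in $1/\varepsilon$, so they do not exclude faster methods in fixed dimension. We leave open whether exact kernel evaluations or learned frequencies improve the exponents. Our upper bound also does not treat source conditions on other powers of $\rho$.

# Appendix: Detailed Proofs

## A. Extended Related Work

Nguyen et al. (2010) and Holzmann and Meister (2026) obtain root-$n$ divergence estimates when the density ratio has more than $d/2$ derivatives. The latter obtain the limiting variance in Corollary 5.1. Ribero et al. (2026) analyze a Gram-matrix estimator under a source condition, with rates slower than root-$n$. Bach (2026) gives spectral estimators, including a debiased version, whose basic form costs $O(nD^2+D^3)$ with $D$ features. Choi et al. (2026) obtain optimal two-sample tests in subquadratic time. For learning a predictor, Cesa-Bianchi et al. (2015) and Fernandez et al. (2019) prove lower bounds on kernel evaluations.

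Our estimator builds on several known ideas. The least-squares critic is due to Kanamori et al. (2009). Coordinate sampling follows Hazan and Koren (2012) and is related to Dai et al. (2014), and subsample preconditioning follows Rudi, Carratino and Rosasco (2017). Products of independent fits appear in Newey and Robins (2018), and Kong and Valiant (2018) show that an optimal risk can be easier to estimate than its minimizer. The formula for $\mathcal T_u$ is the de Boor–Fix (1973) functional, and the unbiased evaluation is that of Blanchet and Glynn (2015).

Lemma C.4 is a noisy-query version of the Gaussian distinguishing bound of Aaronson and Ambainis (2015). Their multi-fold Forrelation problem also suggests the chain in Appendix D. Deriving decay of correlations from Poincaré inequalities is standard for spin systems (Ledoux, 2001).

## B. Proofs of the Upper Bound

### B.1. The population critic

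Let $\Phi w=f_w\in L^2(Q)$, $\Sigma=\Phi^*\Phi$ and $S=\widehat\Sigma+\lambda$. Define
$$B=\widehat\Sigma^{1/2}S^{-1},\qquad E=\lambda S^{-1},\qquad H=B\Sigma B+E^2.$$
Since $|\psi|^2\le2$, we have $\|B\|^2\le1/\lambda$ and $\|B\|_F^2\le2/\lambda^2$. Let $\bar c=H^{-1}B\Phi^*h$, which minimizes $\|\Phi Bc-h\|_Q^2+|Ec|^2$. Put $\bar w=B\bar c$ and $\Delta=\Phi\bar w-h$.

**Lemma B.1.** *For small $\varepsilon$, with probability at least $1-\pi$,*
$$\tfrac14I\preceq H\preceq\tfrac54I,\qquad\|\Delta\|_Q^2\le C\varepsilon,\qquad|\bar w|^2\le C(1+\varepsilon/\lambda).$$
*In particular, $\|\Phi B\|\le2$ and $|\bar c|\le C$.*

*Proof.* The matrix Bernstein inequality (Tropp, 2012) gives $\pm(\widehat\Sigma-\Sigma)\preceq\frac15(\Sigma+\lambda)$, except with probability $2De^{-cm\lambda}=o(1)$. Hence $\pm(\widehat\Sigma-\Sigma)\preceq S/4$ and $\Sigma\preceq5S/4$. The matrix $B\widehat\Sigma B+E^2=(\widehat\Sigma^2+\lambda^2)S^{-2}$ has spectrum in $[1/2,1]$, and $BSB\preceq I$. This proves the bounds on $H$.

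Let $u=(T+\lambda)^{-1}h$ and $w^0=\Phi^*u$. Since $\|T\|\le1$, spectral calculus gives
$$\lambda^2\|u\|_Q^2\le R^2\varepsilon,\qquad\mathbb E|w^0|^2=\langle u,Tu\rangle_Q\le R^2(1+\varepsilon/\lambda).$$
The function $\Phi w^0$ is an average of $D$ independent terms with mean $Tu=h-\lambda u$. Its variance is at most $2\langle u,Tu\rangle_Q/D\le C\varepsilon$. By Markov's inequality, we may therefore assume $\|\Phi w^0-h\|_Q^2\le C\varepsilon$ and $|w^0|^2\le C(1+\varepsilon/\lambda)$.

Take $c^0=\widehat\Sigma^{1/2}w^0$, so that $Bc^0=w^0-Ew^0$. Both $\|\Phi Ew^0\|_Q$ and $|Ec^0|$ are at most
$$C|S^{1/2}Ew^0|=C\lambda|S^{-1/2}\Phi^*u|\le C\lambda\|u\|_Q\le C\sqrt\varepsilon .$$
The objective at $c^0$ is thus at most $C\varepsilon$. This bounds $\|\Delta\|_Q^2$, and strong convexity gives $|\bar c-c^0|^2\le C\varepsilon$. Finally, $|\bar w|\le|w^0|+\|B\||\bar c-c^0|$. ∎

### B.2. Proof of Proposition 4.2

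Condition on the event in Lemma B.1, and write $\tau=\lambda v=1/(\lambda Ns)$. Rosenthal's inequality for i.i.d. Hilbert-valued variables (Pinelis, 1994) states
$$\Big\|\frac1N\sum_i(V_i-\mathbb EV_i)\Big\|_p\le C_p\big(N^{-1/2}\|V_1\|_2+N^{-1+1/p}\|V_1\|_p\big).\tag{5}$$
Each draw averaged in $\widetilde f_w$ is bounded by $\sqrt2|w|$, and each draw averaged in $\widetilde\psi$ by $\sqrt{2D}$. Since $s\le2D$, (5) gives
$$\|\widetilde f_w(x)-f_w(x)\|_p\le C|w|/\sqrt s,\qquad\|B\widetilde\psi(x)\|_p\le C\sqrt{D/(\lambda s)}.\tag{6}$$
For a unit vector $u$, a direct variance calculation gives
$$\int\|u^\top B\widetilde\psi(x)\|_2^2\,dQ(x)\le\|\Phi Bu\|_Q^2+2|Bu|^2/s\le C/(\lambda s).\tag{7}$$

**Noise in one round.** Let $\mu(y)$ be a multiplier depending on earlier rounds and on the sparse critic evaluation at $y$. Let $\nu(\mu)$ be $N^{-1}\sum_i\mu(Y_i)B\widetilde\psi(Y_i)$ minus its conditional mean given the past.

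Apply (5) conditionally on the past, and then Minkowski's integral inequality. By (6), (7) and $N^{-1/2+1/p}\le D^{-1/2}$,
$$\sup_{|u|=1}\|u^\top\nu(\mu)\|_p\le C\sqrt\tau\,\sup_y\|\mu(y)\|_p.\tag{8}$$
Since $\rho\le\bar\rho$, the same bound holds for the centered $P$-batch $\nu_P$, whose multiplier is one. If $\mu$ is determined by the past, then (5) and (6) also give, conditionally,
$$\|\nu(\mu)\|_p\le C\sqrt{\tau D}\,\big(\|\mu\|_Q+D^{-1/2}\sup|\mu|\big).\tag{9}$$
Here $\tau D=O(v+\sqrt\lambda)=o(1)$ by (4).

**Splitting the recursion.** Put $c_t=\widehat\Sigma^{1/2}Sz_t$. Then $w_t=Bc_t$ and $c_{t+1}=c_t+B\widehat g_t-E^2c_t+\iota_t$, where the solver error satisfies $|\iota_t|\le5\varepsilon$. The conditional mean of $\widehat g_t$ is $\Phi^*(h-\Phi w_t)$. Hence $c_t-\bar c=e_t+e'_t$, where $e_0=0$, $e'_0=-\bar c$ and
$$\begin{aligned}e_{t+1}&=(I-H)e_t+\nu_P-\nu\big(\rho+\Phi Be_t+\widetilde f_{w_t}-f_{w_t}\big),\\ e'_{t+1}&=(I-H)e'_t-\nu\big(\Delta+\Phi Be'_t\big)+\iota_t.\end{aligned}$$
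Let $\theta_t=\sup_{|u|=1}\|u^\top e_t\|_p$ and $\theta'_t=\|e'_t\|_p$. Then
$$\|\Phi Be_t(y)\|_p\le\sqrt{2/\lambda}\,\theta_t,\qquad\|w_t\|_p\le|\bar w|+\|B\|_F\theta_t+\lambda^{-1/2}\theta'_t.\tag{10}$$
Also $D^{-1/2}\sup|\Delta|\le C\sqrt\varepsilon$ and $D^{-1/2}\sup|\Phi Be_t'|\le C|e_t'|$. Using $\|I-H\|\le3/4$ and $|\bar w|^2\le Cs$, the bounds (6)–(10) yield
$$\begin{aligned}\theta'_{t+1}&\le\big(\tfrac34+o(1)\big)\theta'_t+C\sqrt\varepsilon,\\ \theta_{t+1}&\le\Big(\tfrac34+C\sqrt v+C\sqrt{v/(\lambda s)}\Big)\theta_t+C\sqrt\tau\Big(1+\frac{\theta'_t}{\sqrt{\lambda s}}\Big).\end{aligned}$$
Both contraction factors are eventually at most $0.8$, so $\theta'_t\le C(0.8^t+\sqrt\varepsilon)$. Since $0.8^{t_*}\le\lambda^2$ and $\varepsilon\le\lambda s$, we obtain $\theta'_{t_*}\le C\sqrt\varepsilon$ and $\theta_{t_*}\le C\sqrt\tau$.

Set $\xi=\Phi Be_{t_*}$ and $\zeta=\Delta+\Phi Be'_{t_*}$. The four claims follow from (10) and $\|\Phi B\|\le2$. ∎

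### B.3. Proof of Theorem 4.3

**Cancellation of the noise.** Differentiating $\mathcal T_uF$ in $u$ gives a telescoping sum:
$$\partial_u\mathcal T_uF(z)=\frac{F^{(J+1)}(u)}{J!}\prod_{l=1}^J(z_l-u).$$
Integrating from $u$ to $z_1$ shows that $\mathcal T_uF_i$ is the degree-$J$ Taylor polynomial of $G_i$ at $u\mathbf 1$, for every $u$ in the range of $h$. By (1), the Taylor polynomial of $\rho(x)G_1+G_2$ at $h(x)\mathbf 1$, in the increment $y$, is
$$\Pi_x(y)=\phi(\rho(x))+\sum_{|S|\ge2}a_S(x)\prod_{l\in S}y_l,\qquad|a_S|\le C.$$
Write $\mathbf f=h\mathbf 1+\boldsymbol\xi+\boldsymbol\zeta$. The derivatives of $G_i$ are bounded, so
$$\rho G_1(\mathbf f)+G_2(\mathbf f)=\Pi_x(\boldsymbol\xi)+\nabla\Pi_x(\boldsymbol\xi)^\top\boldsymbol\zeta+O\big(|\boldsymbol\xi|^{J+1}+|\boldsymbol\xi|^{2J}+|\boldsymbol\zeta|^2\big).$$

Apart from $\phi(\rho)$, every monomial in the first two terms has the form $a\,\xi_l$, where $a$ is independent of run $l$. Proposition 4.2 and the independence of the runs give $\mathbb E\|a\|_Q^2\le C(v+\varepsilon)$. The $Q$-integral of the monomial therefore has second moment at most $C\lambda v(v+\varepsilon)\le C\varepsilon^2$. The remainder has expected integral at most $C(v^{J/2}+\varepsilon)\le C\varepsilon$. Thus
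$$\mathbb E_PG_1(\mathbf f)+\mathbb E_QG_2(\mathbf f)=D_\alpha+O_{\Pr}(\varepsilon).\tag{11}$$

**Evaluation.** Condition on the critics, and let $\beta$ be the largest value of $|w|^2/s$ among them. The bracket defining $\widetilde G_i$ is $O(|Z'-Z''|^2)$, so its second moment at level $\ell$ is at most $C\beta^24^{-\ell}$. Its expectations telescope over $\ell$. Hence $\widetilde G_i(x)$ has mean $G_i(\mathbf f(x))$ and variance at most $C(\beta+\beta^2)$.

Since $G_i$ is Lipschitz and $G_i(h\mathbf 1)=F_i(h)$, the difference $\widetilde G_i-F_i(h)$ has second moment at most $C(\varepsilon+v+\beta_0)$ after averaging over the runs. The summands in (3) are conditionally independent. Chebyshev's inequality and (11) give the expansion.

**Cost.** An alias table, built in $O(D)$ operations per round, samples each index in constant time. Each $\widetilde G_i$ uses $O(\sum_\ell2^\ell p_\ell)=O(1)$ reads in expectation. Storing $\widehat\Sigma$ in factored form and multiplying by it cost $O(mD)$.

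A solve with $\widehat\Sigma+\lambda$ minimizes an average of $m$ quadratics with condition number $O(1/\lambda)$. SVRG (Johnson and Zhang, 2013) reduces the expected suboptimality by a constant factor in $O((m+1/\lambda)D)$ operations. We run it until the residual certifies the required accuracy. The iterates in (2) grow by at most a polynomial factor in $1/\lambda$ per round, so all solves together cost $\widetilde O(D/\lambda)$ in expectation. ∎

## C. Proof of the Mean Barrier

### C.1. Reduction to noisy queries

We may assume that an algorithm uses only the first $M$ points of each sample and never repeats a query.

**Lemma C.1.** *If $M\ge M^\star(\varepsilon)$, there is an algorithm with budget $M$ and no repeated queries that tolerates independent $N(0,1)$ noise in every answer. It has accuracy $\varepsilon$ with probability at least $0.7$ under Assumption 2.1 with radius $R/e^2$.*

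*Proof.* Append to every point an independent uniform vector $e\in S^{d_0-1}$. This preserves $\rho$ and $D_\alpha$. On functions of the original coordinates, it multiplies $T$ by a constant in $[e^{-2},1]$, so the padded pair is admissible.

Let $\omega'_j$ be the additional frequency coordinates, and let $\Gamma=(\omega_j'^\top\omega_l'/d_0)_{j,l\le M}$. Given these, the vector $(\omega_j'^\top e)_{j\le M}$ has the law of $\Gamma^{1/2}\sqrt{d_0}(e_1,\dots,e_M)$. The vector $\sqrt{d_0}(e_1,\dots,e_M)$ is within total variation $O(M/d_0)$ of $N(0,I)$ (Diaconis and Freedman, 1987), and $\mathbb E\|\Gamma-I\|_F=O(M/\sqrt{d_0})$.

For $d_0=CM^4$, the added terms for all $2M$ points are therefore within total variation $0.05$ of standard normal noise independent of the frequencies. Draw the $\omega'_j$ and run the algorithm for the padded dimension on the noisy answers. ∎

Both lower bounds use this noisy model.

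### C.2. The instance

Let $x^{(1)},x^{(2)}$ be independent and uniform on $S^{K-1}$. Put $a_1=1$ and $a_2=1/2$, and let $Q$ be the law of $(a_1x^{(1)},a_2x^{(2)})$. Draw $\theta\sim N(0,\gamma I_K)$, where $\gamma=c_0K^{-2r}$. Under hypothesis $b\in\{1,2\}$, set
$$h=A\sin(\theta^\top x^{(b)}),\qquad A=1/(4a_b).$$
This has mean zero and $|h|\le1/2$. Write $y=|\theta|^2/K$, so that $y/\gamma\to1$ in probability. On the sphere, $\theta^\top x$ has second moment $y$ and fourth moment at most $3y^2$. Consequently, in probability,
$$D_\alpha/\gamma\to1/32\quad(b=1),\qquad D_\alpha/\gamma\to1/8\quad(b=2).\tag{12}$$

**Lemma C.2.** *If $c_0$ is small and $y\le2\gamma$, then $\|T^{-r}h\|_Q\le R/e^2$.*

*Proof.* Let $c_j=[K(K+2)\cdots(K+2j-2)]^{-1}$ for $j\ge1$. By the Funk–Hecke and Rodrigues formulas, the kernel $e^{t\,x^\top x'}$ acts on spherical harmonics of degree $j$ with eigenvalue $c_jt^j\mathbb Ee^{tU}$, where $U$ is a coordinate of a uniform point on $S^{K+2j-1}$. This space has dimension at most $\binom{K+j-1}{j}\le1/(c_jj!)$.

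Taking $t=a_b^2$ shows that the corresponding eigenvalue of $T$ is at least $c\,4^{-j}c_j$. Taking $t=\mathrm i|\theta|$ shows that the degree-$j$ part of $h$ has squared norm at most $c_j|\theta|^{2j}/j!$. Since $K^{-j}/j!\le c_j\le K^{-j}$ and $r\le1$,
$$\|T^{-r}h\|_Q^2\le C\sum_{j\ge1}\frac{16^jc_j^{1-2r}|\theta|^{2j}}{j!}\le C\sum_{j\ge1}(16yK^{2r})^j\le C'c_0.\qquad∎$$

**Lemma C.3.** *Suppose $y\le2\gamma$. A uniform $Y\in S^{K-1}$ can be coupled with $X$ of density $1+A\sin(\theta^\top x)$ so that, except with probability $2e^{-\log^2K/2}$,*
$$|X-Y-A\theta/K|\le C\log^2K\,\sqrt{\gamma/K}\,\big(\sqrt\gamma+K^{-1/2}\big).$$

*Proof.* The coordinate $z=\sqrt K\,\theta^\top Y/|\theta|$ has density $q(z)\propto(1-z^2/K)^{(K-3)/2}$, and $h=A\sin(\sqrt y\,z)$. Move $z$ at a fixed quantile through the densities $q(1+th)$, $0\le t\le1$. Its velocity is
$$\dot z=\frac{\int_z^{\sqrt K}hq}{q(z)(1+th(z))}.$$
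Direct integration and integration by parts give
$$\int_z^{\sqrt K}u\,q(u)\,du=\frac{K-z^2}{K-1}q(z),\qquad\int_{|z|}^{\sqrt K}u^3q(u)\,du\le C(1+z^2)q(z).$$
The function $h(u)-A\sqrt y\,u$ is odd and bounded by $y^{3/2}|u|^3$. For $|z|\le2\log K$, it follows that
$$\dot z=A\sqrt y\,\big[1+O\big((\sqrt y+1/K)\log^2K\big)\big].$$
Except with the stated probability, $z$ starts in $[-\log K,\log K]$, and then it stays in the larger interval. Keep the direction of the component orthogonal to $\theta$ fixed. Its length $\sqrt{1-z^2/K}$ changes by $O(\sqrt y\log K/K)$, which completes the bound. ∎

### C.3. Adaptive queries to weakly correlated means

**Lemma C.4.** *Let $a\sim N(0,I+E)$ in $\mathbb R^M$, with $|E_{jl}|\le\mu\le1/4$. An algorithm makes $M$ adaptive queries, each returning $\sigma a_j+N(0,1)$ with fresh noise, where $\sigma\le1$. Indices may be repeated. If $\mu M\sigma^2\le1/2$, its transcript laws satisfy*
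$$\mathrm{KL}(\mathbb P_{E=0}\,\|\,\mathbb P_E)\le C(\mu M\sigma^2)^2\log(2M).$$

*Proof.* At any stage, let $\Lambda$ be diagonal with entries $\sigma^2$ times the query counts. Let $b_j$ be $\sigma$ times the sum of the answers at $j$. The posterior covariance is $C_E=(I+E)(I+\Lambda+\Lambda E)^{-1}$ and the posterior mean is $C_Eb$.

For any vector $x$, put $z=(I+\Lambda+\Lambda E)^{-1}x$ and $U=\Lambda(I+\Lambda)^{-1}$. Then
$$z=C_0x-UEz,\qquad(C_E-C_0)x=(I-U)Ez.$$
Since $\operatorname{tr}U\le M\sigma^2$, the first identity gives $|Ez|_\infty\le|EC_0x|_\infty+\frac12|Ez|_\infty$. Therefore
$$|(C_E-C_0)x|_\infty\le2|EC_0x|_\infty.$$
Apply this to $x=b$ and to the coordinate vectors. The two Gaussian predictive laws of the next answer have variances at least one, and their divergence is at most $C(\sigma^2|EC_0b|_\infty^2+\sigma^4\mu^2)$.

When $E=0$, the posterior mean $C_0b$ is a martingale. Each step changes one coordinate by a conditionally Gaussian increment of variance at most $\sigma^2$. Every coordinate of $EC_0b$ is thus sub-Gaussian with variance proxy $\mu^2M\sigma^2$, and $\mathbb E|EC_0b|_\infty^2\le C\mu^2M\sigma^2\log(2M)$. Sum over the steps by the chain rule. ∎

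### C.4. Proof of Theorem 4.4

Take $M=\lfloor K^{3/2}/(\gamma\log^7K)\rfloor$. By Lemma C.3, each $P$-point is a $Q$-point, plus the shift $\theta/(4K)$ in block $b$, plus a small residual.

The frequencies are independent of the residuals. With probability $1-o(1)$, every projection of every residual is at most $\log K$ times its norm. Condition on $\theta$, the frequencies and the coupled points. Deleting the residuals changes the noisy transcript law by a Kullback–Leibler divergence of at most
$$CM\log^6K\cdot\frac\gamma K\Big(\gamma+\frac1K\Big)=o(1),$$
where we used $r\ge1/4$.

The algorithm could generate the $Q$-points itself. What remains are noisy queries to the numbers $\theta^\top\omega_j^{(b)}/(4K)$, where $\omega_j^{(b)}$ is block $b$ of $\omega_j$. This is the setting of Lemma C.4, with
$$\sigma^2=\frac\gamma{16K},\qquad(I+E)_{jl}=\frac{\omega_j^{(b)\top}\omega_l^{(b)}}K.$$
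With probability $1-o(1)$ we can take $\mu=\log K/\sqrt K$, and then $\mu M\sigma^2\le\log^{-6}K$. Under both hypotheses, the algorithm's view is therefore within total variation $o(1)$ of the same law.

By (12) and Lemmas C.1 and C.2, accuracy $\gamma/32$ would identify $b$ with probability $0.7-o(1)$, a contradiction. Choose the largest $K$ with $\gamma\ge32\varepsilon$. ∎

## D. Proof of the Covariance Barrier

Fix $\delta\in(0,1/4)$, an integer $q\ge1/\delta$, and $L=2q+2$. For large even $K$, set
$$\eta=K^{-\delta},\qquad M=\lfloor\eta^2K^2\rfloor,\qquad\varrho=\eta\log^2K,\qquad\gamma=c_0(\eta^2/K)^{2r}.$$
The constant $\kappa\le1/2$ is absolute and is chosen in Section D.3. Other constants may depend on $L$.

### D.1. The instance

Let $v_0,\dots,v_L$ be independent uniform unit vectors in $\mathbb R^K$. Let $G_1,\dots,G_L$ be independent $K\times K$ standard Gaussian matrices, and put
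$$W_\ell=G_\ell+\kappa\sqrt K\,v_\ell v_{\ell-1}^\top .$$
Define $A$ on $(\mathbb R^K)^{L+1}$ by $(Ag)_0=g_0$ and $(Ag)_\ell=g_\ell-K^{-1/2}W_\ell g_{\ell-1}$.

Let $Q$ be the law of $\eta K^{-1/2}Ag$ for standard Gaussian $g$. Let $P^\circ$ be its translate by $\eta\sqrt{\gamma/K}\,\mu$, where
$$\mu=(v_0,0,\dots,0,y),\qquad y=\pm v_L.$$
The sign is the hypothesis to be tested.

**Lemma D.1.** *Let $r\le1/4$ and let $c_0$ be small. With probability $1-o(1)$, there is a distribution $P$ such that $(P,Q)$ satisfies Assumption 2.1 with radius $R/e^2$, and*
$$\mathrm{TV}(P,P^\circ)=o(1/M),\qquad D_\alpha/\gamma=c_L\pm\kappa^L+o(1),$$
*where $c_L$ does not depend on the sign.*

*Proof.* We have $dP^\circ/dQ=\exp(\theta^\top x-\beta^2/2)$ for a vector $\theta$, where $\theta^\top x\sim N(0,\beta^2)$ under $Q$ and $\beta^2=\gamma|A^{-1}\mu|^2$.

Put $u_0=v_0$ and $u_\ell=K^{-1/2}W_\ell u_{\ell-1}$, so that $A^{-1}\mu=(u_0,\dots,u_{L-1},u_L+y)$. The matrix $G_\ell$ is independent of $u_{\ell-1}$ and of the $v$'s. By induction, $v_\ell^\top u_\ell\to\kappa^\ell$ and $|u_\ell|^2\to\sum_{j=0}^\ell\kappa^{2j}$ in probability. Hence $\beta^2/(2\gamma)\to c_L\pm\kappa^L$.

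With probability $1-o(1)$, all $\|W_\ell\|\le4\sqrt K$. The covariance of $Q$ then has all eigenvalues of order $\eta^2/K$, and $|\theta|\le C\beta\sqrt K/\eta$.

*Bounded ratio.* Fix an integer $J_0>2/r$. There is a trigonometric polynomial $F$ with values in $[0.8,1.2]$ that matches $e^t$ to order $J_0$ at zero. To obtain it, take a smooth periodic function with values in $[0.9,1.1]$ that equals $e^t$ near zero. Approximate it in $C^{J_0}$, and correct the derivatives at zero by a small polynomial in $\sin t$.

Set $\rho=F(\theta^\top x)/\mathbb E_QF(\theta^\top x)\in[1/2,2]$. Taylor expansion gives $\mathrm{TV}(P,P^\circ)\le C\beta^{J_0}=o(1/M)$ and $D_\alpha\sim\beta^2/2$. Also $h=\sum_{l\ge0}h_l(\theta^\top x)^l$, with $|h_0|\le C\beta^2$ and $|h_l|\le C^l/l!$ for $l\ge1$.

*Source condition.* Let $t_0=\mathbb E_Q|x|^2=O(\eta^2)$, and expand
$$h=e^{t_0/2}\sum_{j,l\ge0}\frac{h_l}{2^jj!}f_{jl},\qquad f_{jl}=e^{-|x|^2/2}(|x|^2-t_0)^j(\theta^\top x)^l .$$
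The functions $e^{-|x|^2/2}x^\nu/\sqrt{\nu!}$ are orthonormal in the Gaussian RKHS $\mathcal H$. Thus $\|e^{-|x|^2/2}\Pi\|_{\mathcal H}^2=\mathbb E|\Pi(Z)|^2$ for a polynomial $\Pi$ and a standard complex Gaussian vector $Z$. Cauchy–Schwarz and Gaussian hypercontractivity give
$$\|f_{jl}\|_Q\le(Cj\eta^2/\sqrt K)^j(C\sqrt l\,\beta)^l,\qquad\|f_{jl}\|_{\mathcal H}\le(Cj\sqrt K)^j(C\sqrt l\,\beta\sqrt K/\eta)^l .$$
Hölder's inequality on the spectrum gives $\|T^{-r}f\|_Q\le\|f\|_Q^{1-2r}\|f\|_{\mathcal H}^{2r}$. Since $r\le1/4$ and $\beta(K/\eta^2)^r\le C\sqrt{c_0}$,
$$\|T^{-r}f_{jl}\|_Q\le(Cj\eta)^j\big(C\sqrt{lc_0}\big)^l.$$
The series converges absolutely in this norm, and $\|T^{-r}h\|_Q\le C\sqrt{c_0}$. ∎

### D.2. The likelihood of an adaptive transcript

By Lemma D.1, we may replace $P$ by $P^\circ$. We give the algorithm $v_0$, $y$ and the latent vectors $g_i$ of all $2M$ points. Put $\widehat g_{i\ell}=g_{i,\ell-1}/\sqrt K$ and $\widehat\omega_{j\ell}=\omega_{j,\ell}/\sqrt K$. We answer query $(i,j)$ with the $L$ numbers
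$$\sigma\,\widehat\omega_{j\ell}^\top W_\ell\widehat g_{i\ell}+N(0,1),\qquad\sigma=\eta\sqrt L,\quad1\le\ell\le L,$$
with independent noise. Their sum, multiplied by $-L^{-1/2}$ and added to known terms, simulates the original noisy answer.

Call a point or frequency *heavy* if it occurs in more than $K$ queries. There are at most $t=M/K$ of each, so the number of possible pairs of heavy sets is at most $e^{Ct\log K}$. A query is *light* if neither of its indices is heavy.

Let $\mathcal I_\ell$ be the span of the heavy $\widehat g_{i\ell}$, and $\mathcal O_\ell$ the span of the heavy $\widehat\omega_{j\ell}$. Writing $\mathsf P$ for orthogonal projections, define $\Pi_\ell S=\mathsf P_{\mathcal O_\ell^\perp}S\,\mathsf P_{\mathcal I_\ell^\perp}$. After the last query, we also reveal $W_\ell^\circ=W_\ell-\Pi_\ell W_\ell$. We call everything revealed the *view*.

Given $W_\ell^\circ$, only light queries carry further information. After subtracting known terms, their answers are $o_\ell=\mathcal X_\ell W_\ell+N(0,I)$, where
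$$\mathcal X_\ell S=\big(\sigma\,\widehat\omega_{j\ell}^\top(\Pi_\ell S)\widehat g_{i\ell}\big)_{(i,j)\text{ light}}.$$
Let $\mathbb P_0$ be the reference law with $W_\ell=G_\ell$. If instead $W_\ell=G_\ell+S_\ell$ for fixed matrices $S_\ell$, the log-likelihood ratio of the view is $\sum_\ell\mathcal L_\ell(S_\ell)$, where
$$\mathcal L_\ell(S)=\langle W^\circ_\ell,S\rangle-\tfrac12\|S-\Pi_\ell S\|_F^2+\langle\overline W_\ell,S\rangle-\tfrac12\big|(I+\mathcal X_\ell\mathcal X_\ell^*)^{-1/2}\mathcal X_\ell S\big|^2\tag{13}$$
and $\overline W_\ell=\mathcal X_\ell^*(I+\mathcal X_\ell\mathcal X_\ell^*)^{-1}o_\ell$. This is the Gaussian likelihood for the realized queries. The rules that choose the queries depend only on earlier observations and cancel from the ratio.

Define the subspaces
$$\mathcal C_\ell=\mathcal O_\ell+W_\ell\mathcal I_\ell,\qquad\mathcal R_{\ell-1}=\mathcal I_\ell+W_\ell^\top\mathcal O_\ell,\qquad\mathcal C_0=\mathcal R_L=\{0\}.$$
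They are determined by the view and have dimension at most $2t$. The column space of $W_\ell^\circ$ lies in $\mathcal C_\ell$, and its row space lies in $\mathcal R_{\ell-1}$.

**Lemma D.2.** *Under either hypothesis, with probability $1-o(1)$, the following hold for all $\ell$:*

*(a) $\|W_\ell^\circ\|\le8\sqrt K$;*

*(b) $|\mathcal X_\ell(u'u^\top)|\le\varrho$ whenever $|u|,|u'|\le1$;*

*(c) $\|\overline W_\ell\|\le C\varrho\sqrt K$;*

*(d) $\|\mathsf P_{\mathcal C_\ell}\mathsf P_{\mathcal R_\ell}\|\le\varrho$.*

*Proof.* Part (a) follows from $\|W_\ell\|\le4\sqrt K$.

(b) By Gaussian operator-norm concentration and a union bound, every matrix formed from $K$ of the $\widehat g_{i\ell}$ has squared norm at most $\Lambda=C\log K$. So for every $|u|\le1$, the $K$ largest values of $(\widehat g_{i\ell}^\top u)^2$ sum to at most $\Lambda$, and all others are at most $\Lambda/K$. The same holds for the frequencies.

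The light queries form a simple bipartite graph with degrees at most $K$ and at most $K^2$ edges. Splitting each side into its $K$ largest values and the rest gives
$$\sum_{(i,j)\text{ light}}(\widehat g_{i\ell}^\top u)^2(\widehat\omega_{j\ell}^\top u')^2\le4\Lambda^2.$$
Apply this to the projected vectors, and use $2\sigma\Lambda\le\varrho$.

(c) Condition on the latent vectors and frequencies. Fix candidate heavy sets, and take $u,u'$ in a $1/4$-net of the unit sphere. Put $S=\varrho^{-1}\sqrt K\,\Pi_\ell(u'u^\top)$, using the projection for the candidate sets. There are at most $e^{CK}$ such matrices, and each has $\mathbb E_0e^{\mathcal L_\ell(S)}=1$. By Markov's inequality, all satisfy $\mathcal L_\ell(S)\le C'K$, except with $\mathbb P_0$-probability $e^{-2LK}$.

For the actual heavy sets, (13) and (b) give $\mathcal L_\ell(S)\ge\varrho^{-1}\sqrt K\,u'^\top\overline W_\ell u-K/2$. This proves (c) under $\mathbb P_0$. Given the $v$'s, the likelihood ratio of the full matrices $W_\ell$ has second moment $e^{L\kappa^2K}$. Cauchy–Schwarz transfers the bound to both hypotheses.

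(d) Fix candidate heavy sets and $0<\ell<L$. Under $\mathbb P_0$, the subspaces $\mathcal C_\ell$ and $\mathcal R_\ell$ are independent and rotation invariant. A net argument bounds the failure probability by $e^{Ct-c\varrho^2K}$.

This event depends on the matrices only through $W_\ell^\circ$ and $W_{\ell+1}^\circ$. Their likelihood ratio has second moment at most
$$\mathbb E\exp\Big(\kappa^2K\sum_{l\in\{\ell,\ell+1\}}\big(|\mathsf P_{\mathcal O_l}v_l|^2+|\mathsf P_{\mathcal I_l}v_{l-1}|^2\big)\Big)\le(1-2\kappa^2)^{-2t}.$$
Indeed, the four subspaces are independent, and Jensen's inequality bounds each factor by the corresponding $\chi^2$ moment. Cauchy–Schwarz and a union bound over the heavy sets give failure probability $e^{Ct\log K-c\varrho^2K}=o(1)$. ∎

### D.3. Decay of correlations along the chain

Fix a view satisfying Lemma D.2, and write $U_\ell=\mathcal L_\ell(\kappa\sqrt K\,v_\ell v_{\ell-1}^\top)$. The pair $(v_0,y)$ has the same law under both hypotheses. The likelihoods of the view are therefore
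$$Z_\pm=\int\exp\Big(\sum_{\ell=1}^LU_\ell\Big)\,dv_1\cdots dv_{L-1},\qquad v_L=\pm y,$$
where the integrals use uniform measure.

**Lemma D.3.** *If $\kappa$ is a small enough absolute constant, then $|\log(Z_+/Z_-)|\le CK\varrho^{q+1}=o(1)$.*

*Proof.* **Separating the strong interactions.** Extend $\mathcal C_\ell$ to a subspace $\mathcal A_\ell$ of dimension $K/2$ by adding directions orthogonal to $\mathcal C_\ell+\mathcal R_\ell$. By (d), $\|\mathsf P_{\mathcal R_\ell}\mathsf P_{\mathcal A_\ell}\|\le\varrho$. Write
$$v_\ell=r_\ell a_\ell+\sqrt{1-r_\ell^2}\,b_\ell,$$
with unit vectors $a_\ell\in\mathcal A_\ell$ and $b_\ell\in\mathcal A_\ell^\perp$. Given the radii $r_\ell$, the vectors being integrated are independent and uniform on their spheres. All bounds below are uniform in the radii.

For unit vectors $v'=v_\ell$ and $v=v_{\ell-1}$, the first two terms of (13) equal
$$\kappa\sqrt K\,v'^\top W_\ell^\circ v-\tfrac12\kappa^2K\big(|\mathsf P_{\mathcal O_\ell}v'|^2+|\mathsf P_{\mathcal I_\ell}v|^2-|\mathsf P_{\mathcal O_\ell}v'|^2|\mathsf P_{\mathcal I_\ell}v|^2\big).$$
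This polynomial depends only on $\mathsf P_{\mathcal C_\ell}v'$ and $\mathsf P_{\mathcal R_{\ell-1}}v$. It is thus independent of $b_\ell$, and setting $a_{\ell-1}=0$ changes it by at most $C\varrho K$. The last two terms of (13) are at most $C\varrho K$ in absolute value, by (b) and (c). Hence
$$U_\ell=U_\ell^0(b_{\ell-1},a_\ell)+U_\ell^1(a_{\ell-1},b_{\ell-1},a_\ell,b_\ell).$$

These are polynomials of degree at most four, bounded on the product of unit balls by $9\kappa K$ and $C\varrho K$, respectively. By polarization, their first and second derivatives obey the same bounds up to an absolute factor. So do their Riemannian Hessians on the product of spheres.

Group the variables into blocks:
$$z_0=(a_0,b_0,a_1),\qquad z_i=(b_{2i-1},a_{2i},b_{2i},a_{2i+1})\quad(1\le i\le q),\qquad z_{q+1}=(b_{L-1},a_L,b_L).$$
Each $U_\ell^0$ lies within one block, and each $U_\ell^1$ meets two adjacent blocks. Therefore
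$$\sum_\ell U_\ell=\sum_{i=0}^{q+1}V_i(z_i)+\sum_{i=0}^qI_i(z_i,z_{i+1}).$$
Choose $\kappa$ so that $\|\nabla^2V_i\|\le K/16$. All second derivatives of $I_i$ have norm at most $\varrho'K$, where $\varrho'=C\varrho\to0$.

**Integrating one block at a time.** Put $\Psi_q=I_q$ and
$$\Psi_{i-1}(z_{i-1},z_{q+1})=\log\int e^{I_{i-1}+V_i+\Psi_i}\,dz_i .$$
We show by downward induction that
$$\|\nabla^2_{z_i}\Psi_i\|\le2\varrho'K,\qquad\|\nabla_{z_i}\nabla_{z_{q+1}}\Psi_i\|\le(8\varrho')^{q-i}\varrho'K.\tag{14}$$
This holds at $i=q$. Suppose it holds at $i$. The exponent in the integral then has Hessian of norm at most $K/8$ in $z_i$. The product of spheres has Ricci curvature $K/2-2\ge K/4$. By the Bakry–Émery (1985) criterion, the normalized integrand satisfies
$$\operatorname{Var}f\le(8/K)\,\mathbb E|\nabla f|^2.$$

Differentiation under the integral gives
$$\begin{aligned}\nabla^2_{z_{i-1}}\Psi_{i-1}&=\mathbb E\nabla^2_{z_{i-1}}I_{i-1}+\operatorname{Cov}(\nabla_{z_{i-1}}I_{i-1}),\\ \nabla_{z_{i-1}}\nabla_{z_{q+1}}\Psi_{i-1}&=\operatorname{Cov}(\nabla_{z_{i-1}}I_{i-1},\nabla_{z_{q+1}}\Psi_i).\end{aligned}$$
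Apply the variance bound to directional derivatives. The first line has norm at most $\varrho'K+8\varrho'^2K\le2\varrho'K$. By Cauchy–Schwarz, the second has norm at most $8\varrho'$ times the previous mixed bound. This proves (14).

**Reversing the sign.** Let $\Psi=V_0+\Psi_0+V_{q+1}$. Reversing every vector preserves every $U_\ell$, so $\Psi(-z,-z')=\Psi(z,z')$. Consequently,
$$2[\Psi(z,z')-\Psi(z,-z')]=\Psi(z,z')-\Psi(z,-z')-\Psi(-z,z')+\Psi(-z,-z').$$
The right side is an integral of the mixed derivative along two geodesics of bounded length. By (14), it is $O(K\varrho^{q+1})$.

Finally, $Z_\pm$ is the integral of $e^\Psi$ over $a_1$, $b_{L-1}$ and the interior radii. Replacing $v_L$ by $-v_L$ and substituting $b_{L-1}\mapsto-b_{L-1}$ reverses exactly the block $z_{q+1}$. The claim follows because $(q+1)\delta>1$. ∎

### D.4. Proof of Theorem 4.5

By Lemmas D.2 and D.3, the two laws of the view have total variation distance $o(1)$. By Lemmas C.1 and D.1, accuracy $\kappa^L\gamma/2$ with budget $M$ would identify the sign with probability $0.7-o(1)$. Therefore
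$$M^\star(\kappa^L\gamma/2)>\lfloor K^{2-2\delta}\rfloor,\qquad\gamma=c_0K^{-2r(1+2\delta)}.$$
Taking the largest even $K$ with $\kappa^L\gamma/2\ge\varepsilon$ gives
$$M^\star(\varepsilon)\ge c\,\varepsilon^{-\frac{1-\delta}{r(1+2\delta)}}.$$
Since $\delta$ can be arbitrarily small, the theorem follows. ∎
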